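\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\aefone}{\text{\rm AEF-1}}

\title{A Simple Proof for Approximate Average Envy-freeness\\ with a Quota and a Fixed Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average envy-freeness up to one item (AEF-1) compares bundles by their value per item. For a fixed number $n$ of agents with non-negative additive valuations over $m$ items, Han, Tao, and Xia gave a polynomial-time algorithm that either finds a $(1-\frac{4}{mn})$-AEF-1 allocation meeting a given quota on bundle sizes, or correctly reports that no AEF-1 allocation meets the quota.

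We give a short, self-contained proof of this result under the same assumptions, with any $\varepsilon>0$ in place of $\frac4{mn}$ and time polynomial in the input size and $1/\varepsilon$. The algorithm makes one pass over the items and discards near-duplicate partial allocations, as in the textbook approximation scheme for Subset Sum. Its analysis rests on one exchange lemma. It does not guess the removed items, and it needs neither additive errors nor a lower bound on any agent's value.
\end{abstract}

\section{Introduction}
When agents receive bundles of different sizes, it is natural for them to compare value per item. \citet{HTX} formalized this as \emph{average envy-freeness} and studied its relaxation up to one item, $\aefone$, under quotas on the bundle sizes. They showed that deciding whether a quota can be met by an $\aefone$ allocation is NP-complete already for three agents. Their main algorithmic result, Theorem~5 of their paper, is that for every fixed number of agents a polynomial-time algorithm either rules out such an allocation or meets the quota with a $(1-\frac4{mn})$-$\aefone$ allocation. This is the theorem we reprove.

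The obstacle is that removing one item can remove almost all of a bundle's value. An error that is negligible for the bundle may be huge for what remains.

\begin{ex}\label{ex:core}
An agent holds two items of value $1$. If she values another agent's two items at $1{,}000{,}000$ and $1$, then removing the first ends her envy. If she values them at $999{,}001$ and $1{,}000$, then she envies by a factor of at least $1{,}000$ after any removal. Yet the two bundles have the same size, the same value, and almost equally valuable best items.
\end{ex}

The original proof deals with this by enumerating the items removed in all pairwise comparisons. For each guess it rounds the other items on agent-specific scales and searches for an allocation with small additive envy. It then bounds each agent's average value from below, and converts the additive error into a ratio in three cases. This raises a question: {\bf can the ratio be controlled directly?}

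\subsection{Our contribution}
We show that it can. Example~\ref{ex:core} indicates which number must be known with small relative error: the value of a bundle \emph{after} the removal. So in each partial bundle we record the item that the comparing agent would most like to remove, and we round the total value of the rest on a geometric scale. Exchanging a partial allocation for another with the same record barely changes the fairness ratio of any completion (Lemma~\ref{lem:exchange}). Hence it suffices to keep one partial allocation per record. Since actual allocations are kept, the final test can use the true values, and a YES answer needs no analysis.

For fixed $n$ and non-negative additive valuations, this gives ratio $1-\varepsilon$ for any $\varepsilon>0$ (Theorem~\ref{thm:main}). The choice $\varepsilon=\frac4{mn}$ is the guarantee of Han, Tao, and Xia. Another choice gives their exact result for binary valuations (Corollary~\ref{cor:binary}). Table~\ref{tbl:compare} compares the two proofs.

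\begin{table}[htbp]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
 & \textbf{\citet{HTX}} & \textbf{This paper}\\ \midrule
Removed items & enumerated and pre-allocated & read off the partial allocation\\
Dynamic programs & one per removing matrix & one\\
Final test & rounded values, additive slack & the definition itself\\
YES case & lower-bound lemma, then three cases & immediate\\
NO case & rounding estimate & exchange lemma, once per item\\ \bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.\label{tbl:compare}}
\end{table}

The whole proof is in Section~\ref{sec:main}. The original theorem is phrased as a statement about one particular algorithm, which we replace by a simpler one. For completeness, Appendix~\ref{apx:original} gives a separate short proof for the original algorithm too. Nothing in the main text depends on it.

\section{Related Works}
The closest work is \citet{HTX}, and we know of no other proof of their theorem. Their enumeration of removed items follows \citet{Bu}, who combine enumeration with individualized rounding to maximize welfare under approximate EF1 and EFX for a fixed number of agents.

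Both of our tools are known. Thinning out the states of a dynamic program while leaving the input unrounded is called \emph{trimming}. It goes back to \citet{IK}, was developed into a general framework by \citet{Woe}, and is presented for Subset Sum by \citet[Section~35.5]{CLRS}. Storing the most valuable item of each bundle in the state comes from the pseudo-polynomial EF1 algorithm of \citet{Aziz}. Our contribution is to combine the two, trimming on the value that remains once the stored item is set aside. We use no result from these works as a black box.

In other directions, \citet{NR} give approximation schemes for minimizing multiplicative envy among a fixed number of agents, with no item removed. \citet{Bog} studies comparisons of averages under exact quotas, with ordinal preferences and a different relaxation of envy-freeness.

\section{Preliminaries}
\paragraph{Problem Instance} There are agents $N=\{1,\dots,n\}$ and items $M=\{g_1,\dots,g_m\}$, where $m\ge1$. Throughout, $n$ is a constant.

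\paragraph{Valuation and Average Value} Agent $i$ has a value $v_i(g)\ge0$ for each item $g$. For $S\subseteq M$, put $v_i(S)=\sum_{g\in S}v_i(g)$ and $u_i(S)=v_i(S)/|S|$, with $u_i(\emptyset)=0$. We write $S-g$ for $S\setminus\{g\}$, whether or not $g\in S$.

\paragraph{Allocation and Quota} An allocation of $S\subseteq M$ is a partition of $S$ into $n$ possibly empty bundles, one for each agent. If $S$ is not mentioned, it is $M$. For allocations $P$ and $C$ of disjoint sets, $P\cup C$ denotes the allocation with bundles $P_h\cup C_h$. A quota $Q$ prescribes an interval of permitted bundle sizes for each agent.

\begin{dfn}[$\alpha$-$\aefone$]
Let $\alpha\le1$. An allocation $A$ is $\alpha$-$\aefone$ if, for all distinct agents $i,h$ whose bundles are not both empty, some $g\in A_i\cup A_h$ satisfies
\[
u_i(A_i-g)\ \ge\ \alpha\, u_i(A_h-g).
\]
We call $g$ a \emph{witness} for $(i,h)$. For $\alpha=1$ we simply say $\aefone$.
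\end{dfn}

\section{Approximating AEF-1 with a quota}\label{sec:main}
Let $\varepsilon>0$ and $\rho=1+\frac{\varepsilon}{2m}$.

\paragraph{Rounding} If $v_i(S)=0$, put $\tilde v_i(S)=0$. Otherwise let $a=\max_{g\in S}v_i(g)$, and let $\tilde v_i(S)$ be the largest of $a,a\rho,a\rho^2,\dots$ that is at most $v_i(S)$. There are at most $m$ choices of $a$, and $v_i(S)\le ma$, so $\tilde v_i$ takes at most $D=1+m(1+\log_\rho m)$ values.

If $\tilde v_i(S)=\tilde v_i(T)$, then $v_i(S)\le\rho\,\tilde v_i(S)\le\rho\,v_i(T)$. If also $|S|=|T|$, it follows that
\begin{equation}\label{eq:swap}
u_i(X\cup S)\ \le\ \rho\,u_i(X\cup T)\qquad\text{for every $X$ disjoint from $S\cup T$.}
\end{equation}

\paragraph{State} Let $P$ be an allocation of $\{g_1,\dots,g_k\}$, and let $i,h\in N$. The \emph{pivot} $p_{ih}$ is the item of $P_h$ that $i$ values least if $h=i$, and most if $h\ne i$, with ties broken by index. The \emph{core} is $K_{ih}=P_h-p_{ih}$. An empty bundle has no pivot and an empty core. The \emph{state} of $P$ is
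\[
\bigl(\,|P_h|,\ p_{ih},\ \tilde v_i(K_{ih})\,\bigr)_{i,h\in N}.
\]
Algorithm~\ref{alg:trim} hands out the items in order and keeps one partial allocation for each state.

\begin{algorithm}[htbp]
\caption{Trimming for AEF-1 with a quota}\label{alg:trim}
\begin{algorithmic}[1]
\REQUIRE An instance, a quota $Q$, and $\varepsilon>0$.
\STATE Let $L_0$ consist of the empty allocation.
\FOR{$k=1,\dots,m$}
\STATE Extend each member of $L_{k-1}$ in all $n$ ways of assigning $g_k$.
\STATE Form $L_k$ by keeping one of these extensions for each state that occurs.
\ENDFOR
\IF{some $A\in L_m$ satisfies $Q$ and is $(1-\varepsilon)$-$\aefone$}
\RETURN YES and $A$.
\ENDIF
\RETURN NO.
\end{algorithmic}
\end{algorithm}

The next lemma bounds what is lost when an extension is discarded.

\begin{lem}\label{lem:exchange}
Let $P$ and $P'$ be allocations of $\{g_1,\dots,g_k\}$ with the same state, let $C$ be an allocation of the remaining items, and let $0<\alpha\le1$. If $A=P\cup C$ is $\alpha$-$\aefone$ and satisfies $Q$, then $A'=P'\cup C$ is $(\alpha/\rho^2)$-$\aefone$ and satisfies $Q$.
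\end{lem}

\begin{proof}
The bundle sizes agree, so $A'$ satisfies $Q$. Fix distinct $i,h$ whose bundles are not both empty, and a witness $g$ for $(i,h)$ in $A$. If $g\in K_{ii}$, removing $p_{ii}$ instead leaves $i$'s own average at least as high. If $g\in K_{ih}$, removing $p_{ih}$ instead leaves her average for $h$'s bundle at least as low. So we may assume that $g$ lies in neither core.

Thus $g$ is $p_{ii}$, $p_{ih}$, or an item allocated by $C$. It therefore has the same owner in $A'$, and lies outside the cores $K'_{ii},K'_{ih}$ of $P'$. For each $l\in\{i,h\}$, the set $A'_l-g$ arises from $A_l-g$ by replacing $K_{il}$ with $K'_{il}$, which has the same size and the same rounded value. Applying \eqref{eq:swap} once to each bundle gives
\[
\rho\,u_i(A'_i-g)\ \ge\ u_i(A_i-g)\ \ge\ \alpha\,u_i(A_h-g)\ \ge\ \frac{\alpha}{\rho}\,u_i(A'_h-g).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
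Fix $n$. For every instance with non-negative additive valuations, every quota $Q$, and every $\varepsilon>0$, in particular for $\varepsilon=\frac4{mn}$:
\begin{enumerate}
\item if Algorithm~\ref{alg:trim} answers NO, then no $\aefone$ allocation satisfies $Q$;
\item if it answers YES, then its output is $(1-\varepsilon)$-$\aefone$ and satisfies $Q$.
\end{enumerate}
The number of arithmetic operations and comparisons is polynomial in $m$ and $1/\varepsilon$. On rational input, the running time is polynomial in the input size and $1/\varepsilon$.
\end{thm}

\begin{proof}
(NO case) Suppose that some $\aefone$ allocation satisfies $Q$. We claim that, for each $k$, some member of $L_k$ can be completed to a $\rho^{-2k}$-$\aefone$ allocation satisfying $Q$. For $k=0$ this is the assumption. Let $A$ be such a completion for $k-1$. Its restriction $P$ to $\{g_1,\dots,g_k\}$ is one of the extensions formed in round $k$. Hence $L_k$ contains some $P'$ with the same state, and Lemma~\ref{lem:exchange} gives the claim for $k$. Members of $L_m$ are already complete, and $\rho^{-2m}\ge e^{-\varepsilon}\ge1-\varepsilon$. So the algorithm answers YES.

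(YES case) The algorithm has checked both properties.

(Running time) Counting states gives $|L_k|\le(m+1)^n\bigl((m+1)D\bigr)^{n^2}$. This is polynomial in $m$ and $1/\varepsilon$, because $\log_\rho m\le(1+2m/\varepsilon)\ln m$. Round $k$ computes and sorts $n|L_{k-1}|$ states, and the final test tries at most $m$ witnesses for each allocation and pair of agents. Only sums of item values, their averages, and powers $\rho^j$ with $j\le1+\log_\rho m$ enter these computations, so on rational input all numbers have polynomial length.
\end{proof}

The same algorithm yields Theorem~3 of \citet{HTX}.

\begin{coro}\label{cor:binary}
For fixed $n$ and item values in $\{0,1\}$, one can in polynomial time find an $\aefone$ allocation satisfying $Q$ or determine that there is none.
\end{coro}

\begin{proof}
Every average is a fraction in $[0,1]$ with denominator at most $m$, so distinct averages differ by at least $1/m^2$. For $\varepsilon=1/(2m^2)$, every $(1-\varepsilon)$-$\aefone$ allocation is therefore $\aefone$.
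\end{proof}

\section{Conclusion and Future Work}
For a fixed number of agents, the approximation theorem for $\aefone$ with a quota follows from ordinary trimming, once each bundle is split into a pivot and a core. The gain is in the proof, and we claim no speed-up. For $\varepsilon=\frac4{mn}$ our lists have size $O(m^{4n^2+n}\log^{n^2}m)$, while a direct count for the original algorithm gives $O(m^{4n^2})$ states per round, summed over all its guesses. It would be interesting to know whether the exponent can be made linear in $n$.

\appendix
\section{The Original Algorithm}\label{apx:original}
This appendix is only for readers who want the guarantee for Algorithm~2 of \citet{HTX} itself. We follow their plan of bounding each agent's average from below, but obtain the bound by asking who holds a single item. This also improves the ratio slightly. We assume $n\ge2$, since one agent makes no comparisons.

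\paragraph{The algorithm} A \emph{removing matrix} specifies, for each ordered pair $i\ne h$, a set $R_{ih}$ of at most one item, and an owner in $\{i,h\}$ for that item. No item may have two owners. Call an item \emph{ordinary} for $i$ if it lies in none of the sets $R_{ih}$, $h\neq i$. Let $a_i$ be $i$'s largest value for an ordinary item, or $0$ if there is none, and let $\delta_i=a_i/(m^2n^2)$. Round $i$'s values for ordinary items up to multiples of $\delta_i$, leaving zeros unchanged. The resulting averages $\hat u_i$ satisfy $u_i\le\hat u_i\le u_i+\delta_i$.

For each matrix, the algorithm searches for an allocation $A$ that respects the owners, satisfies $Q$, and passes the following test, in which the removed item is understood to be the one that the matrix prescribes:
\begin{equation}\label{eq:test}
\hat u_i(A_i\setminus R_{ih})\ \ge\ \hat u_i(A_h\setminus R_{ih})-\delta_i\qquad\text{for all } i\ne h.
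\end{equation}
It returns such an allocation if it finds one, and NO otherwise. The search first places the items named in the matrix. It then adds the others one by one, recording all reachable tuples of bundle sizes and rounded bundle values. A tuple determines its successors and the outcome of the tests, so the search is exact. Each added item contributes one of $0,\delta_i,\dots,m^2n^2\delta_i$ to a value of agent $i$. Hence, for fixed $n$, there are polynomially many tuples for each of the polynomially many matrices.

\begin{prop}
Let $n\ge2$ and $\eta=\frac4{mn^2}$. If this algorithm answers NO, then no $\aefone$ allocation satisfies $Q$. Otherwise its output satisfies $Q$ and is $(1-\eta)$-$\aefone$, hence also $(1-\frac4{mn})$-$\aefone$.
\end{prop}

\begin{proof}
(NO case) Since $u_i\le\hat u_i\le u_i+\delta_i$, an $\aefone$ allocation passes \eqref{eq:test} for the matrix of its own witnesses.

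(YES case) Fix $i$. By \eqref{eq:test}, the output $A$ satisfies
\begin{equation}\label{eq:true}
u_i(A_h\setminus R_{ih})\ \le\ u_i(A_i\setminus R_{ih})+2\delta_i\qquad\text{for all }h\ne i.
\end{equation}
We claim that $u_i(A_i)+\delta_i\ge a_i/(2m)$. We may assume $a_i>0$. Let agent $l$ hold an item that is ordinary for $i$ and worth $a_i$ to her. If $l=i$, then $u_i(A_i)\ge a_i/m$. Otherwise, as removing one item at most doubles an average, \eqref{eq:true} gives $a_i/m\le u_i(A_l\setminus R_{il})\le2u_i(A_i)+2\delta_i$. This proves the claim.

Now fix $h\ne i$. We may assume $A_h\neq\emptyset$. There is an item $g\in A_i\cup A_h$ for which $x=u_i(A_i-g)$ and $y=u_i(A_h-g)$ satisfy $x\ge u_i(A_i)$ and $y\le x+2\delta_i$. Indeed, if $R_{ih}$ contains an item whose removal does not lower $i$'s own average, take that item. If not, \eqref{eq:true} gives $u_i(A_h)\le u_i(A_i)+2\delta_i$, and we take $i$'s favorite item in $A_h$. By the claim, $2\delta_i=\eta\,a_i/(2m)\le\eta\,(x+2\delta_i)$. Since $\eta\le1$,
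\[
x\ \ge\ (1-\eta)(x+2\delta_i)\ \ge\ (1-\eta)\,y.\qedhere
\]
\end{proof}

\end{document}
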